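# EXACT FOURTH-MOMENT THRESHOLDS FOR SPURIOUS LOCAL MINIMA IN SUB-GAUSSIAN PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when least-squares phase retrieval with i.i.d. sub-Gaussian entries has a benign landscape. Let $\tau>1$ be the fourth moment of the entries, and minimize the expected loss over $UU^\top$ with $U\in\mathbb R^{n\times r}$, $r<n$. For $r=1$, every second-order critical point is a solution, for every signal, if and only if $\sqrt3<\tau<3+2\sqrt3$. For $r\ge2$ the upper threshold disappears, and the condition is $(\tau-1)(\tau+r)>2$. Boundary cases aside, the same thresholds hold for a smoothly truncated empirical loss with $m=O(n)$ measurements. In the benign range, gradient descent recovers every signal from almost every initial point.

**Keywords.** Benign landscape; Fourth moment; Overparametrization; Phase retrieval; Sub-Gaussian measurements.

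## 1. INTRODUCTION

**1.1. Problem setting.** Real phase retrieval asks for a nonzero $x\in\mathbb R^n$, up to sign, given
$$y_j=(a_j^\top x)^2,\qquad j=1,\dots,m.$$
We use the measurement model of Li and Xia [1].

**Definition 1.1.** (Sub-Gaussian measurements) The entries of $a_1,\dots,a_m$ are i.i.d., with mean $0$, variance $1$, fourth moment $\tau>1$, and sub-Gaussian norm at most $K$.

Put $X=xx^\top$. Li and Xia recover $X$ from $O(n)$ measurements by truncated least-squares descent on the manifold of rank-one positive semidefinite matrices. Their guarantee holds for every $\tau>1$. It relies on a spectral initial guess with a diagonal correction that depends on $\tau$.

We ask what lies outside the basin reached by this guess. *For which $\tau$ does least squares have spurious local minima, and how far must the rank be raised to remove them?*

For a search rank $r\ge1$, the expected loss is
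$$f(U)=\mathbb E\big(\|U^\top a_1\|_2^2-y_1\big)^2,\qquad U\in\mathbb R^{n\times r}.\tag{1.1}$$
A point is *second-order critical* if its gradient is zero and its Hessian is positive semidefinite. It is *spurious* if $UU^\top\ne X$. At matrices of rank $r$, the map $U\mapsto UU^\top$ is a submersion onto the manifold of rank-$r$ positive semidefinite matrices. These notions, and local minimality, therefore agree there with their Riemannian versions.

**1.2. Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The diagonal part of $W$ is $\operatorname{Diag}W$, and $W_{\rm off}=W-\operatorname{Diag}W$. The rows of $U$ indexed by $J$ form $U_J$. Throughout,
$$\alpha=\tau-1,\qquad \kappa=\tau-3,\qquad \alpha_-=\min\{\alpha,2\},\qquad \alpha_+=\max\{\alpha,2\}.$$
An event holds *with overwhelming probability* if its probability is at least $1-e^{-cm}$ whenever $m\ge Cn$. Here $C,c>0$ may depend on $K,\tau,r$ and the other fixed parameters of the statement, but not on $n$ or $x$.

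**1.3. Our contributions.**

(i) We find exactly the pairs $(\tau,r)$ for which $f$ has no spurious second-order critical point, whatever the signal. The least such rank is
$$r_*(\tau)=\begin{cases}\big\lfloor \frac{2}{\tau-1}-\tau\big\rfloor+1,&1<\tau\le\sqrt3,\\ 1,&\sqrt3<\tau<3+2\sqrt3,\\ 2,&\tau\ge3+2\sqrt3.\end{cases}$$
In particular, one extra column suffices however large the fourth moment is.

(ii) We prove a dimension-free strict saddle property throughout the benign range. Both the positive and the negative results then transfer to a truncated loss with $m=O(n)$.

(iii) The two models tested in [1] lie on opposite sides of the threshold $\sqrt3$. The uniform model is benign at rank one. The ternary model has spurious local minima at ranks one and two, and is benign from rank three on.

**1.4. Related works.** For Gaussian measurements, benign rank-one landscapes were established with $O(n\log^3n)$ samples in [2] and $O(n\log n)$ in [3]. For a smoothly truncated loss, $O(n)$ samples suffice [4]. For sub-Gaussian measurements, the effect of $\tau$ on local convexity was studied in [5], and on spectral initialization in [6, 1].

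The closest global results are McRae's. With $O(n)$ sub-Gaussian measurements, he obtains a benign landscape at rank $O(\log n)$ for least squares [7], and at a sufficiently large constant rank for the amplitude loss [8]. His deterministic criterion [7, Theorem 2] also applies to (1.1), with constants $(\alpha_-,1,\max\{3,\tau\})$ if all signals are to be covered. At rank one it gives $1+\sqrt2<\tau<4$, and for $\tau\ge3$ it requires $r>\tau-3$. For the single signal $x=e_1$ and $\tau\le3$, it gives $(\tau-1)(\tau+r)>2$. We show that this last condition is necessary, and that it suffices for all signals. Our inequality (5.5) is McRae's, and Lemma 5.1 supplies the additional estimate.

For large $\tau$ we borrow two ideas from work on the squared stress in sensor network localization. Criscitiello, McRae, Rebjock and Boumal [9] exploit the structure of the inverse sensing operator and show that the matrix gradient is semidefinite at critical points. Criscitiello [10] finds descent directions through a dual form of the second-order condition. Yan and Zhao [11] have since proved that one extra dimension suffices for the squared stress. We use none of these theorems: our operator is different, and we need estimates at approximate critical points that are uniform in $n$.

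## 2. TRUNCATED GRADIENT DESCENT WITHOUT SPECTRAL INITIALIZATION

The method of [1] discards a measurement when its observed or predicted intensity is large. Second derivatives require a smooth version of this rule, as in [4]. Fix $R\ge1$ and set
$$b=\frac Rm\sum_{j=1}^my_j,\qquad \ell(t,y)=\frac{(t-y)^2}{1+(t+y)/b},\qquad F(U)=\frac1m\sum_{j=1}^m\ell\big(\|U^\top a_j\|_2^2,\,y_j\big).$$
Ordinary least squares is the limit $R\to\infty$.

**Algorithm 1.**

1. **Input:** $(a_j,y_j)_{j\le m}$, the rank $r$, and the level $R$.
2. **Initial:** Draw $U_0\in\mathbb R^{n\times r}$ from any distribution with a density.
3. **Loop:** $U_{l+1}=U_l-\frac1{20b}\nabla F(U_l)$.
4. **Output:** $U_lU_l^\top$.

With $N=b+t+y$, direct calculation gives
$$\partial_t\ell=(t-y)\frac bN\Big(2-\frac{t-y}N\Big),\qquad \partial_t^2\ell=\frac{2b(b+2y)^2}{N^3},\qquad \ell\ge b(t-3y-b).\tag{2.1}$$

## 3. MAIN RESULTS

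**Definition 3.1.** The pair $(\tau,r)$ is *admissible* if
$$(\tau-1)(\tau+r)>2,\qquad\text{and, when } r=1,\text{ also }\ \tau<3+2\sqrt3 .$$
It is *strictly inadmissible* if $(\tau-1)(\tau+r)<2$, or if $r=1$ and $\tau>3+2\sqrt3$.

**Theorem 3.1.** (Exact thresholds) *Let $n\ge r+1$. The loss $f$ is free of spurious second-order critical points for every $x\neq0$ if and only if $(\tau,r)$ is admissible. If $(\tau,r)$ is strictly inadmissible, then $f$ has a spurious local minimizer for some $x$.*

The positive part holds in a stronger form.

**Theorem 3.2.** (Dimension-free strict saddle property) *Let $(\tau,r)$ be admissible and $\varepsilon>0$. There is $\eta=\eta(\tau,r,\varepsilon)>0$ such that, for all $n$, all unit $x\in\mathbb R^n$ and all $U$,*
$$\|\nabla f(U)\|_F\le\eta\quad\text{and}\quad\nabla^2f(U)\succeq-\eta I\qquad\Longrightarrow\qquad\|UU^\top-X\|_F\le\varepsilon .$$

Two lemmas connect $F$ with $f$. In the second, it is essential that $\varepsilon_0$ does not depend on $R$.

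**Lemma 3.1.** *Let $\varrho\ge1$ and $\eta>0$. There is $R_0=R_0(K,r,\varrho,\eta)$ such that, for each $R\ge R_0$, with overwhelming probability,*
$$\|\nabla F(U)-\nabla f(U)\|_F\le\eta,\qquad\|\nabla^2F(U)-\nabla^2f(U)\|\le\eta$$
*for all unit $x$ and all $\|U\|_F\le\varrho$.*

**Lemma 3.2.** *There is $\varepsilon_0=\varepsilon_0(K,\tau,r)>0$ such that, for each $R\ge1$, the following holds with overwhelming probability. For all unit $x$, every critical point of $F$ with $\|UU^\top-X\|_F\le\varepsilon_0$ satisfies $UU^\top=X$.*

**Theorem 3.3.** (Thresholds with $m=O(n)$ measurements) *There are $R_0,\varepsilon_1>0$, depending only on $K,\tau,r$, such that for each $R\ge R_0$ the following holds with overwhelming probability.*

(i) *If $(\tau,r)$ is admissible, then for all $x\ne0$ simultaneously, every second-order critical point of $F$ satisfies $UU^\top=X$.*

(ii) *If $(\tau,r)$ is strictly inadmissible and $n\ge r+1$, there is an explicit unit vector $x_*$ with this property: for every unit $x$ with $\|x-x_*\|_2\le\varepsilon_1$, the loss $F$ has a local minimizer with $\|UU^\top-X\|_F\ge1/2$. When $(\tau-1)(\tau+r)<2$, there are at least $\binom{n-1}r$ distinct such matrices $UU^\top$.*

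**Corollary 3.1.** (Global convergence) *Let $(\tau,r)$ be admissible and $R\ge R_0$. With overwhelming probability, for every $x\ne0$ and Lebesgue-almost every $U_0$, Algorithm 1 satisfies $U_lU_l^\top\to X$.*

**Remark 3.1.** Theorem 3.2 is proved by contradiction, so the constants are not explicit. We claim no convergence rate. Theorem 3.3 concerns the truncated loss and leaves the boundary values of $\tau$ undecided. Part (ii) makes no assertion about how likely a random start is to be trapped.

## 4. EXAMPLES

**4.1. Measurement models.** Table 1 compares the exact rank with the rank certified for $f$ by [7, Theorem 2].

TABLE 1. Rank giving a benign expected loss for all signals

| Entries | $\tau$ | From [7] | Exact |
|---|---|---|---|
| Ternary model of [1] | $3/2$ | 9 | 3 |
| Uniform model of [1] | $9/5$ | 5 | 1 |
| Gaussian | $3$ | 1 | 1 |
| Sparse signs, density $1/6$ | $6$ | 4 | 1 |
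| Sparse signs, density $1/100$ | $100$ | 98 | 2 |

**4.2. Spurious critical points.** For symmetric $W$, independence of the entries gives (compare [1, Theorem 5.1])
$$\mathcal S(W):=\mathbb E\,(a_1^\top Wa_1)a_1a_1^\top=(\operatorname{Tr}W)I+2W+\kappa\operatorname{Diag}W,$$
$$Q(W):=\langle W,\mathcal S(W)\rangle=(\operatorname{Tr}W)^2+\alpha\|\operatorname{Diag}W\|_F^2+2\|W_{\rm off}\|_F^2.\tag{4.1}$$
From now on, $Z=UU^\top$, $W=Z-X$ and $G=\mathcal S(W)$. Then $f(U)=Q(W)$, $\nabla f(U)=4GU$, and
$$\mathcal H(H):=\tfrac12\nabla^2f(U)[H,H]=2\langle G,HH^\top\rangle+Q(UH^\top+HU^\top).$$

**Example 4.1.** (Small fourth moment) Suppose $\alpha(r+\alpha+1)\le2$, so that $\alpha<1$. Take $x_*=e_1$ and $t=1/(r+\alpha)$. For $J\subset\{2,\dots,n\}$ with $|J|=r$, let $U_*$ have columns $\sqrt t\,e_i$, $i\in J$.

The matrix $G$ is diagonal. Its entries are $0$ on $J$, $-\alpha(1+t)$ at index $1$, and $-\alpha t$ elsewhere. Hence $GU_*=0$. Writing $H_i$ for the rows of $H$,
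$$\mathcal H(H)=tQ(H_J+H_J^\top)+2t\big(2-\alpha(r+\alpha+1)\big)\|H_1\|_2^2+2t(2-\alpha)\sum_{i\notin J\cup\{1\}}\|H_i\|_2^2\ \ge0 .$$

**Example 4.2.** (Large fourth moment) Suppose $r=1$ and $\alpha\ge2+2\sqrt3$. Take
$$x_*=\frac{e_1+e_2}{\sqrt2},\qquad v=\frac{e_1-e_2}{\sqrt2},\qquad t=\frac\alpha{\alpha+4},\qquad U_*=\sqrt t\,v.$$
Then $Gv=0$, $Gx_*=-2(1+t)x_*$, and $G=(t-1)I$ on $\{v,x_*\}^\perp$. For $H=s_1v+s_2x_*+k$ with $k\perp v,x_*$,
$$\mathcal H(H)=2\alpha s_1^2+\frac{2(\alpha^2-4\alpha-8)}{\alpha+4}s_2^2+(6t-2)\|k\|_2^2\ \ge0.$$

In both examples $U_*$ is second-order critical, $U_*^\top U_*=tI$, and $\|U_*U_*^\top-x_*x_*^\top\|_F\ge1$. In the strictly inadmissible case, the formulas give $\beta=\beta(\tau,r)>0$ such that
$$\nabla^2f(U_*)[H,H]\ge4\beta\|H\|_F^2\quad\text{on }\ \mathcal V=\{H:\ U_*^\top H\text{ is symmetric}\}.\tag{4.2}$$

## 5. PROOFS

**5.1. Approximate critical points.** Suppose Theorem 3.2 fails. Then there is a sequence $(n,x,U)$, with $\|x\|_2=1$, along which
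$$f=f(U)\ge\alpha_-\varepsilon^2,\qquad\|GU\|_F=o(1),\qquad\mathcal H(H)\ge-o(1)\|H\|_F^2\ \text{ for all }H.\tag{5.1}$$
In Sections 5.1–5.4, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, and $n$ may grow. We pass to subsequences so that the bounded scalars under discussion converge. "Bounded below" means bounded below by a positive constant.

Since $\|\mathcal S(X)\|\le3+|\kappa|$,
$$\langle GU,U\rangle=Q(Z)-\langle\mathcal S(X),Z\rangle\ge\|U\|_F^4-(3+|\kappa|)\|U\|_F^2.\tag{5.2}$$
Thus $\|U\|_F$, $\|G\|$ and $f$ are $O(1)$, and $f=\langle G,Z-X\rangle=-x^\top Gx+o(1)$.

Let $\lambda$ be the least eigenvalue of $\Sigma=U^\top U$, with unit eigenvector $v$. Taking $H=xv^\top$ in (5.1) gives $2f\le O(\lambda)+o(1)$. Hence $\lambda$ is bounded below.

Let $P$ be the orthogonal projection onto the range of $U$, and put
$$\Pi=I-P,\qquad p=Px,\qquad h=\Pi x,\qquad\rho=\|h\|_2^2,\qquad\delta=\|p\|_2^2=1-\rho.$$
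We have $\|GP\|_F=\|GU\Sigma^{-1}U^\top\|_F=o(1)$, so
$$f=-h^\top Gh+o(1).\tag{5.3}$$
In particular, $\rho$ is bounded below. Finally, with $Y=Z-pp^\top$,
$$\|W\|_F^2=\|Y\|_F^2+2\rho\delta+\rho^2,\qquad\operatorname{Tr}W=\operatorname{Tr}Y-\rho.\tag{5.4}$$
We derive a contradiction in each of three cases.

**5.2. Proof of Theorem 3.2 for $r=1$.** Here admissibility is equivalent to $\alpha_+/\alpha_-<1+\sqrt3$. Write $U=z$ and set
$$v_\pm=z\pm x,\qquad\xi_\pm=a_1^\top v_\pm,\qquad\mu_k=\mathbb E\,\xi_+^{4-k}\xi_-^k\quad(0\le k\le4).$$
Then $a_1^\top Wa_1=\xi_+\xi_-$ and $\mu_2=f$. Replace the $\mu_k$ and the Gram matrix of $v_\pm$ by their limits. The Gram determinant is $4\lambda\rho$, so it stays positive.

The relations $v_\pm^\top Gz=o(1)$ give $\mu_1=\mu_3=-f$. Also,
$$\mathcal H(H)=\mathbb E(\xi_+^2+4\xi_+\xi_-+\xi_-^2)(a_1^\top H)^2.$$
Restricting $H$ to the span of $v_\pm$, and writing $A_k=\mu_k/f$, we get
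$$\begin{pmatrix}A_0-3&2\\2&A_4-3\end{pmatrix}\succeq0.$$
By Cauchy–Schwarz,
$$g:=\sqrt{A_0A_4}\ge3+\sqrt{(A_0-3)(A_4-3)}\ge5 .$$

For $w\in\mathbb R^3$, let
$$M_w=w_0v_+v_+^\top+\tfrac{w_1}2(v_+v_-^\top+v_-v_+^\top)+w_2v_-v_-^\top,\qquad\Delta(w)=w_1^2-4w_0w_2.$$
Computing the determinant of $M_w$ on the span of $v_\pm$ gives
$$\|M_w\|_F^2=(\operatorname{Tr}M_w)^2+2\lambda\rho\,\Delta(w).$$
Put $\sigma=2\lambda\rho/f$. By (4.1), the limiting form $q(w)=Q(M_w)/f$ is positive definite and satisfies $q\ge\alpha_-\sigma\Delta$. On the plane $\operatorname{Tr}M_w=0$, the form $\Delta$ is positive definite and $q\le\alpha_+\sigma\Delta$.

The matrix of $q-s\Delta$ is
$$N(s)=\begin{pmatrix}A_0&-1&1+2s\\-1&1-s&-1\\1+2s&-1&A_4\end{pmatrix}.$$
It is positive definite for $0\le s<\alpha_-\sigma$. For $s>\alpha_+\sigma$ it is negative definite on a plane and has a positive diagonal entry, so its signature is $(+,-,-)$. In both ranges $\det N(s)>0$.

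Set $s_2=(g-1)/2\ge2$. Since $A_0+A_4\ge2g$,
$$\begin{aligned}\det N(s)&=(1-s)\big(g^2-(1+2s)^2\big)-A_0-A_4+2(1+2s)\\&\le4(s_2-s)\big(s_2(1-s)-s^2\big).\end{aligned}$$
The last expression vanishes at $s_2$ and at the root $s_1\in(0,1)$ of $s^2=s_2(1-s)$. Both numbers therefore lie in $[\alpha_-\sigma,\alpha_+\sigma]$, and $k=s_2/s_1\le\alpha_+/\alpha_-$.

The equation for $s_1$ gives $k^2/(k+1)=s_2\ge2$. Hence $k\ge1+\sqrt3$, a contradiction. $\square$

**5.3. Proof of Theorem 3.2 for $r\ge2$ and $\tau\le3$.** The next lemma controls the term that distinguishes a general signal from a coordinate vector.

**Lemma 5.1.** *Let $E=\rho^2-\sum_ix_i^2h_i^2$ and $w=\|W_{\rm off}\|_F$. Then $E\le w^2+w\sqrt{3\rho\delta}$.*

*Proof.* Assume $E>0$, and put $e=\|(hh^\top)_{\rm off}\|_F$, so that $e^2=\rho^2-\sum_ih_i^4$. Since $h^\top Wh=-\rho^2$ and $Z_{ii}\ge0$,
$$we\ge-h^\top W_{\rm off}h=\rho^2+\sum_i(Z_{ii}-x_i^2)h_i^2\ge E.$$
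In particular, $e>0$.

Let $\phi_i=x_ih_i+h_i^2$. Since $\sum_i(x_ih_i)^2<\rho^2$, we have $|\phi_i-\phi_j|\le(1+\sqrt2)\rho$. Hence
$$\min_t\sum_ih_i^2(\phi_i-t)^2=\frac1{2\rho}\sum_{i\ne j}h_i^2h_j^2(\phi_i-\phi_j)^2\le3\rho e^2.$$
Now $e^2-E=\sum_ip_ih_i\phi_i$ and $\sum_ip_ih_i=0$. Cauchy–Schwarz gives $e^2-E\le e\sqrt{3\rho\delta}$. Together with $E\le we$, this yields $e\le w+\sqrt{3\rho\delta}$. Using $E\le we$ once more proves the claim. $\square$

Take $H=hv_k^\top$ in (5.1) and sum over an orthonormal basis $(v_k)$ of $\mathbb R^r$. The identity $Q(uh^\top+hu^\top)=4h^\top\mathcal S(uu^\top)h$ gives
$$r\,h^\top Gh+2h^\top\mathcal S(Z)h\ge-o(1).$$
By $\mathcal S(Z)=G+\mathcal S(X)$ and (5.3),
$$(r+2)f\le2h^\top\mathcal S(X)h+o(1)=2\big(\rho+\alpha\rho^2+(2-\alpha)E\big)+o(1).\tag{5.5}$$

On the other hand, $f=(\operatorname{Tr}W)^2+\alpha\|W\|_F^2+(2-\alpha)w^2$. Insert (5.4), use $\|Y\|_F^2\ge(\operatorname{Tr}Y)^2/r$, and minimize over $\operatorname{Tr}Y$. This gives
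$$f\ge\alpha\Big(1+\frac1{r+\alpha}\Big)\rho^2+2\alpha\rho\delta+(2-\alpha)w^2.$$
Lemma 5.1 implies
$$2E-(r+2)w^2\le2w\sqrt{3\rho\delta}-rw^2\le3\rho\delta/r.$$
Substituting these bounds and $\rho=\rho^2+\rho\delta$ into (5.5), we obtain
$$\frac{r\big(\alpha(r+\alpha+1)-2\big)}{r+\alpha}\,\rho^2+\Big(2\alpha(r+2)-2-\frac{3(2-\alpha)}r\Big)\rho\delta\le o(1).$$

The first coefficient is positive by admissibility. So is the second:

- If $r=2$, it equals $(19\alpha-10)/2$, and $\alpha(\alpha+3)>2$ forces $\alpha>0.56$.
- If $r\ge3$, it is enough that $\alpha(r+2)>2$. This follows from admissibility when $\alpha\le1$, and is immediate otherwise.

Thus $\rho=o(1)$, a contradiction. $\square$

**5.4. Proof of Theorem 3.2 for $r\ge2$ and $\tau\ge3$.** The inverse of $\mathcal S$ involves the same coefficient as the diagonal correction in [1]. Namely, $\mathcal L:=2\mathcal S^{-1}=\mathrm{Id}-\Gamma$, where
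$$\Gamma(B)=\gamma\operatorname{Diag}B+\gamma'(\operatorname{Tr}B)I,\qquad\gamma=\frac{\tau-3}{\tau-1},\qquad\gamma'=\frac{1-\gamma}{n+\alpha}.$$
Here $\gamma,\gamma'\ge0$ and $\gamma+n\gamma'\le1$. Hence $\Gamma$ preserves the semidefinite order, does not increase the nuclear norm, and satisfies $\Gamma(I)\preceq I$.

Put $C=-G/2$ and $C_0=\Pi C\Pi$. The difference $C-C_0$ has rank at most $2r$ and Frobenius norm $o(1)$, so $\|C-C_0\|_*=o(1)$. With $T=1-\operatorname{Tr}Z$, the matrix
$$D:=Z+C-X=\frac T2I+\frac\kappa2\operatorname{Diag}(X-Z)\tag{5.6}$$
is diagonal. Let $\nu$ be the largest eigenvalue of $C_0$. We show that first-order criticality forces $\nu>3\lambda$ in the limit, and that second-order criticality forbids this.

*(a) We have $T\ge-o(1)$ and $C_0\succeq-o(1)\Pi$.*

Let $w_i=X_{ii}-Z_{ii}$, and let $i_0$ minimize $w_i$. The least diagonal entry of $D$ is $d=T/2+\kappa w_{i_0}/2$. By (5.6),
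$$Z+C-dI\succeq xx^\top,\qquad\text{and hence}\qquad C_0\succeq d\,\Pi.\tag{5.7}$$
If $T=\sum_iw_i$ is negative, then $d\le T/2$. It therefore suffices to prove $\lim d\ge0$.

Suppose $\lim d<0$. Then $C_0\succeq dI$, so
$$d+w_{i_0}=C_{i_0i_0}\ge d-o(1).$$
Thus $w_{i_0}\ge-o(1)$ and $\lim T\le2\lim d<0$. On $J=\{i:w_i<0\}$ we then have $D_{ii}=d+o(1)$ uniformly.

Set $q=(\Sigma-dI)^{-1}U^\top x$, a bounded vector. The matrix $CU=DU+xx^\top U-U\Sigma$ has Frobenius norm $o(1)$. Its rows in $J$ give
$$\|U_J-x_Jq^\top\|_F=o(1).$$
For $z=U\Sigma^{-1}q$, direct calculation gives
$$z^\top(Z-dI)z=x^\top z=\theta,\qquad\theta:=\|q\|_2^2-d\,q^\top\Sigma^{-1}q\ge\|q\|_2^2.$$
Testing (5.7) on $z$ yields $\theta^2\le\theta+o(1)$. Hence $\|q\|_2\le1+o(1)$, and
$$T\ge\sum_{i\in J}w_i=\|x_J\|_2^2-\|U_J\|_F^2\ge-o(1).$$
This contradicts $\lim T<0$.

*(b) We have $\lim\nu>3\lim\lambda$.*

Choose orthonormal $u_1,u_2$ in the range of $U$, with $p$ a multiple of $u_1$. Then $u_1^\top Yu_1\ge\lambda-\delta$ and $u_2^\top Yu_2\ge\lambda$. Therefore
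$$\|Y\|_F^2\ge\lambda^2+\max\{\lambda-\delta,0\}^2\ge2\lambda^2-2\lambda\delta.$$
Write $f/2=\|W\|_F^2+\zeta$, where $\zeta=(T^2+\kappa\|\operatorname{Diag}W\|_F^2)/2$. By (5.3), $\nu\rho\ge f/2-o(1)$. Using (5.4) and $\rho\le1$,
$$\begin{aligned}\nu&\ge1+\delta+2\lambda^2-2\lambda\delta+\zeta-o(1)\\&=3\lambda+(1-2\lambda)(1-\lambda+\delta)+\zeta-o(1).\end{aligned}$$
By (a) and $r\ge2$, we have $\lambda\le1/2+o(1)$. Hence $\nu\ge3\lambda+\zeta-o(1)$.

Finally, (5.6) gives both $\|D\|=O(\sqrt\zeta)$ and $u_2^\top Du_2\ge\lambda-o(1)$. So $\zeta$ is bounded below, which proves (b).

*(c) A test direction.*

Let $g$ be a unit eigenvector of $C_0$ for $\nu$, so that $\Pi g=g$. Let $u=Uv/\sqrt\lambda$, a unit eigenvector of $Z$ for $\lambda$. Define
$$\mu=\min\big\{\langle B,\mathcal L(B)\rangle:\ B=gu^\top+ug^\top+B_0,\ \ B_0=B_0^\top=\Pi B_0\Pi\big\}.$$
The minimum is attained because $\mathcal L$ is positive definite. The choice $B_0=0$ shows that $\mu\le2$.

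At the minimizer, $M=\mathcal L(B)$ satisfies $\Pi M\Pi=0$. Consequently
$$\mu=2g^\top Mu,\qquad Q(M)=2\mu\le4.$$
So $\|M\|_F$ and $|\operatorname{Tr}M|$ are $O(1)$, and $\|B_0\|\le\|B\|=\|\mathcal S(M)\|/2=O(1)$.

Take $H=(I-P/2)MU\Sigma^{-1}$. Then
$$\|H\|_F=O(1),\qquad UH^\top+HU^\top=M,\qquad g^\top Hv=\frac{\mu}{2\sqrt\lambda}.$$
By (a), $C\succeq\nu gg^\top-o(1)I$. Thus (5.1) yields
$$2\mu=Q(M)\ge4\langle C,HH^\top\rangle-o(1)\ge\frac{\nu\mu^2}\lambda-o(1).\tag{5.8}$$

*(d) We have $\lim\mu\ge2-4\lim(\lambda/\nu)$.*

Fix $s>0$ and put $C_s=C_0+s\Pi$. By (a), eventually $C_s\succeq(s/2)\Pi$. The symmetric matrix
$$S=\int_0^\infty e^{-tC_s}B_0e^{-tC_s}\,dt$$
satisfies $S=\Pi S\Pi$, $C_sS+SC_s=B_0$ and $\|S\|\le\|B_0\|/s$. Set
$$V=S+\frac{gu^\top}{\nu+s},\qquad N=V^\top C_sV\succeq0.$$
Then $B=C_sV+V^\top C_s$, and $\|N\|=O(1)$ for fixed $s$. Cauchy–Schwarz gives
$$B_{ii}^2\le4(C_s)_{ii}N_{ii},\qquad(\operatorname{Tr}B)^2\le4\operatorname{Tr}C_s\operatorname{Tr}N.$$
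It follows that $\langle B,\Gamma(B)\rangle\le4\langle\Gamma(C_s),N\rangle$.

Since $\mathcal L(C)=X-Z$, we have $\Gamma(C_0)=C_0+Z-X+\mathcal L(C-C_0)$. Using $X\succeq0$ and $\Gamma(\Pi)\preceq I$,
$$\Gamma(C_s)\preceq C_s+(Z+sP)+\mathcal L(C-C_0).$$
The last term has nuclear norm $o(1)$. Moreover, $\Pi N\Pi=SC_sS$ and $PNP=uu^\top/(\nu+s)$. Therefore
$$\langle B,\Gamma(B)\rangle\le4\operatorname{Tr}(C_sSC_sS)+4\,\frac{\lambda+s}{\nu+s}+o(1).$$
The first term on the right equals $\|B_0\|_F^2-\|C_sS-SC_s\|_F^2$. Hence
$$\mu=2+\|B_0\|_F^2-\langle B,\Gamma(B)\rangle\ge2-4\,\frac{\lambda+s}{\nu+s}-o(1).$$
Taking the limit along the sequence and then letting $s\to0$ proves (d).

By (b) and (d), $\lim\mu>2/3$. But then (5.8) and (b) give $\lim\mu\le2\lim(\lambda/\nu)<2/3$. This contradiction completes the proof of Theorem 3.2. $\square$

**5.5. Proof of Theorem 3.1.** By homogeneity we may take $\|x\|_2=1$. Sufficiency follows from Theorem 3.2, since $\varepsilon$ is arbitrary. Necessity follows from Examples 4.1 and 4.2.

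For local minimality we use the following observation. Suppose $\hat U\in U_*+\mathcal V$ and $U_*^\top\hat U\succ0$. For $U$ near $\hat U$, the polar decomposition of $U_*^\top U$ supplies an orthogonal $O$ near $I$ with $UO\in U_*+\mathcal V$. So if $\hat U$ locally minimizes a function of $UU^\top$ on $U_*+\mathcal V$, it does so on $\mathbb R^{n\times r}$. By (4.2), this applies to $f$ at $\hat U=U_*$. $\square$

**5.6. Proof of Theorem 3.3.** The loss $F$ is homogeneous of degree four in $(U,x)$, so take $\|x\|_2=1$.

(i) Take $\varepsilon_0$ from Lemma 3.2, and then $\eta\le1$ from Theorem 3.2 with $\varepsilon=\varepsilon_0$. Apply Lemma 3.1 with this $\eta$ and $\varrho=\sqrt{4+|\kappa|}$.

By (5.2), $\langle\nabla F(U),U\rangle\ge4\varrho^2-\varrho>0$ when $\|U\|_F=\varrho$. By (2.1), the function $s\mapsto F(\sqrt s\,U)$ is convex, so its derivative stays positive for $s\ge1$. All critical points of $F$ therefore lie in the ball of radius $\varrho$.

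At a second-order critical point, Lemma 3.1 and Theorem 3.2 give $\|UU^\top-X\|_F\le\varepsilon_0$. Lemma 3.2 then gives $UU^\top=X$.

(ii) Let $x_*,U_*,\beta$ be as in Section 4.2. On bounded sets, $\nabla f$ and $\nabla^2f$ are Lipschitz in $(U,x)$, with constants independent of $n$. Choose a small $\varrho_0=\varrho_0(\tau,r)\le1$ such that, whenever $\|U-U_*\|_F\le\varrho_0$ and $\|x-x_*\|_2\le\varrho_0$,
$$\nabla^2f(U)\succeq3\beta I\ \text{ on }\mathcal V,\qquad\|U_*^\top U-tI\|<t,\qquad\|UU^\top-X\|_F\ge\tfrac12 .$$
Choose $\varepsilon_1\le\varrho_0$ so that $\|\nabla f(U_*)\|_F\le\beta\varrho_0/4$ when $\|x-x_*\|_2\le\varepsilon_1$.

Apply Lemma 3.1 with $\varrho=2$ and $\eta=\beta\varrho_0/4$. For $H\in\mathcal V$ with $\|H\|_F=\varrho_0$, Taylor's formula gives
$$F(U_*+H)-F(U_*)\ge-\beta\varrho_0^2/2+\beta\varrho_0^2>0.$$
So $F$ has an interior minimizer on the ball of radius $\varrho_0$ about $U_*$ in $U_*+\mathcal V$. By the observation in Section 5.5, it is a local minimizer on $\mathbb R^{n\times r}$.

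In Example 4.1, the same event covers all $\binom{n-1}r$ sets $J$. For small $\varrho_0$, the resulting matrices $UU^\top$ are distinct. $\square$

**5.7. Proof of Corollary 3.1.** Consider gradient descent on a real-analytic function whose Hessian has norm at most $L$, with a constant step smaller than $1/L$. We use two known facts:

- Every bounded trajectory converges to a single critical point [12].
- The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set [13].

Work on the event of Theorem 3.3(i) and of (6.1) below, with $\varepsilon=1/2$. The loss $F$ is analytic. It is coercive by (2.1) and (6.1), and $\|\nabla^2F\|\le17b$ by (6.1) and (6.2). Hence $F(U_l)$ is nonincreasing and the iterates are bounded. For almost every $U_0$ they converge to a second-order critical point, which is a solution by Theorem 3.3(i). $\square$

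## 6. APPENDIX

**6.1. A uniform law of large numbers.** By [14, Lemma 5.24 and Theorem 5.39], the marginals of $a_1$ in unit directions have sub-Gaussian norm $O(K)$. Moreover, for each fixed $\varepsilon>0$, with overwhelming probability,
$$\Big\|\frac1m\sum_{j=1}^ma_ja_j^\top-I\Big\|\le\varepsilon.\tag{6.1}$$
We always include this event with $\varepsilon\le1/2$. Then $b\in[R/2,2R]$ for all unit $x$.

**Lemma 6.1.** *Fix $k$, $\varrho$, $\varepsilon>0$, a compact metric space $\Theta$, and a continuous $\varphi:\mathbb R^k\times\Theta\to\mathbb R$ with $|\varphi(\omega,\theta)|\le L(1+\|\omega\|_2^2)$. With overwhelming probability,*
$$\Big|\frac1m\sum_{j=1}^m\varphi(V^\top a_j,\theta)-\mathbb E\,\varphi(V^\top a_1,\theta)\Big|\le\varepsilon$$
*for all $\theta\in\Theta$ and all $V\in\mathbb R^{n\times k}$ with $\|V\|_F\le\varrho$.*

*Proof.* First let $\varphi$ be bounded, Lipschitz and independent of $\theta$. On (6.1), both the average and the expectation are $2\operatorname{Lip}(\varphi)$-Lipschitz in $V$. Hoeffding's inequality and a union bound over a net of size $e^{O(n)}$ prove the claim.

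Next let $\varphi$ have compact support. The family $\{\varphi(\cdot,\theta)\}$ is compact in the supremum norm. It is therefore approximated, to any fixed accuracy, by finitely many bounded Lipschitz functions, and the first case applies.

In general, let $q(\omega)=L(1+\|\omega\|_2^2)$. Take a continuous, compactly supported cutoff $0\le\chi\le1$ that equals $1$ on the ball of radius $M$. The claim holds for $\varphi\chi$ and $q\chi$ by the second case, and for $q$ by (6.1). It therefore holds for $q(1-\chi)$. This function dominates $|\varphi(1-\chi)|$, and its expectation is $O(M^{-2})$ uniformly in $V$, by the fourth-moment bound. Taking $M$ large completes the proof. $\square$

**6.2. Proof of Lemma 3.1.** For $\omega=(\xi,s)\in\mathbb R^r\times\mathbb R$, let $\Psi(\omega)$ and $\Psi_b(\omega)$ be the Hessians in $\xi$ of $\psi=(\|\xi\|_2^2-s^2)^2$ and of $\ell(\|\xi\|_2^2,s^2)$. We claim that
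$$\|\Psi_b(\omega)\|\le11b,\qquad\|\Psi_b(\omega)-\Psi(\omega)\|\le C\|\omega\|_2^4/b.\tag{6.2}$$

For the first bound, $\Psi_b=2\partial_t\ell\,I+4\partial_t^2\ell\,\xi\xi^\top$. Formula (2.1) gives $|\partial_t\ell|\le3b$ and
$$t\,\partial_t^2\ell\le8b\,(t/N)(1-t/N)^2\le32b/27.$$
For the second, write $\psi-\ell=\psi\chi$ with $\chi=\|\omega\|_2^2/(b+\|\omega\|_2^2)$. The derivatives of $\chi$ of order $i\le2$ are $O(\|\omega\|_2^{2-i}/b)$, and the product rule gives the bound.

Now
$$\nabla^2F(U)[H,H]=\frac1m\sum_j(H^\top a_j)^\top\,\Psi_b(U^\top a_j,x^\top a_j)\,(H^\top a_j).$$
Apply Lemma 6.1 with $V=[U,x,H]$, $\|H\|_F=1$, treating $b\in[R/2,2R]$ as the parameter $\theta$. The average is uniformly within $\eta/(2\varrho)$ of its expectation at fixed $b$. By (6.2), that expectation is within $C_{K,r,\varrho}/R$ of $\nabla^2f(U)[H,H]$.

For large $R$, the two Hessians thus differ by at most $\eta/\varrho$ on the ball. Both gradients vanish at $U=0$, so integration along a segment gives the gradient bound. $\square$

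**6.3. Proof of Lemma 3.2.** Let $t_j=\|U^\top a_j\|_2^2$ and $N_j=b+t_j+y_j$, and take $\varepsilon_0\le1/2$. By (2.1),
$$\partial_t\ell(t_j,y_j)=w_j(t_j-y_j),\qquad b/N_j\le w_j\le3b/N_j.$$
We bound $\Lambda=\frac1m\sum_jw_j(t_j-y_j)^2$ from both sides.

*(a) Lower bound.* Let $M$ be symmetric, of rank at most $r+1$, with $\|M\|_F=1$. The variable $a_1^\top Ma_1$ has second moment at least $\alpha_-$ by (4.1), and fourth moment at most $C_{K,r}$. Hölder's inequality gives $\mathbb E|a_1^\top Ma_1|\ge2c_0$ for some $c_0=c_0(K,\tau,r)>0$.

Diagonalize $M$ and apply Lemma 6.1 to $\varphi(\omega,\theta)=|\sum_i\theta_i\omega_i^2|$, with $\theta$ a unit vector in $\mathbb R^{r+1}$. Uniformly in $U$ and $x$,
$$\frac1m\sum_j|t_j-y_j|\ge c_0\|W\|_F.$$
If $\|W\|_F\le1/2$, then $\operatorname{Tr}Z\le1+\sqrt{r+1}$, and (6.1) gives $\frac1m\sum_jw_j^{-1}\le C_r$. By Cauchy–Schwarz,
$$\Lambda\ge c_0^2\|W\|_F^2/C_r.\tag{6.3}$$

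*(b) Upper bound.* Put
$$h=x-\frac{UU^\top x}{\|U^\top x\|_2}=x-\frac{x+Wx}{\sqrt{1+x^\top Wx}} .$$
Then $\|h\|_2\le3\|W\|_F$ and $(a_j^\top h)^2\le2(y_j+t_j)\le2N_j$.

At a critical point, $\hat G=\frac1m\sum_jw_j(t_j-y_j)a_ja_j^\top$ satisfies $\hat GU=0$. Hence $\Lambda=\langle\hat G,W\rangle=-h^\top\hat Gh$. Cauchy–Schwarz then gives
$$\Lambda\le\frac1m\sum_jw_j(a_j^\top h)^4\le\frac1m\sum_j(a_j^\top h)^2\min\{3(a_j^\top h)^2,\,12R\}.$$
Apply Lemma 6.1, with accuracy $\varepsilon_0^2$, to $\varphi(s)=s^2\min\{27\varepsilon_0^2s^2,12R\}$. Its expectation in any unit direction is at most $27\max\{\tau,3\}\varepsilon_0^2$. Since $\|h\|_2\le3\|W\|_F\le3\varepsilon_0$, we obtain
$$\Lambda\le9\big(27\max\{\tau,3\}+1\big)\varepsilon_0^2\,\|W\|_F^2.\tag{6.4}$$

The constants in (6.3) and (6.4) do not involve $R$. For sufficiently small $\varepsilon_0=\varepsilon_0(K,\tau,r)$, the two bounds force $W=0$. $\square$

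## REFERENCES

[1] H. Li, Y. Xia, Phase retrieval with sub-Gaussian measurements via Riemannian optimization, *J. Appl. Numer. Optim.* 3 (2021).

[2] J. Sun, Q. Qu, J. Wright, A geometric analysis of phase retrieval, *Found. Comput. Math.* 18 (2018), 1131-1198.

[3] J.F. Cai, M. Huang, D. Li, Y. Wang, Nearly optimal bounds for the global geometric landscape of phase retrieval, arXiv:2204.09416, 2022.

[4] Z. Li, J.F. Cai, K. Wei, Towards the optimal construction of a loss function without spurious local minima for solving quadratic equations, arXiv:1809.10520, 2018.

[5] C.D. White, S. Sanghavi, R. Ward, The local convexity of solving systems of quadratic equations, arXiv:1506.07868, 2015.

[6] B. Gao, H. Liu, Y. Wang, Phase retrieval for sub-Gaussian measurements, *Appl. Comput. Harmon. Anal.* 53 (2021), 95-115.

[7] A.D. McRae, Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization, *IEEE Trans. Inform. Theory* (2026), arXiv:2505.02636.

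[8] A.D. McRae, Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes, arXiv:2511.19045, 2025.

[9] C. Criscitiello, A.D. McRae, Q. Rebjock, N. Boumal, Sensor network localization has a benign landscape after low-dimensional relaxation, *Math. Program.* (2026), arXiv:2507.15662.

[10] C. Criscitiello, Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799, 2026.

[11] L. Yan, H. Zhao, One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531, 2026.

[12] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531-547.

[13] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019), 311-337.

[14] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027, 2010.
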